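\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the $L^\infty$ Learnability Bounds\\ for Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Long and Wu showed that the tail sum of the kernel eigenvalues governs the $L^\infty$ learning of a reproducing kernel Hilbert space. It bounds the error of kernel ridge regression from above for dot-product kernels on the sphere, and it bounds the minimax error from below for general kernels. We give short, self-contained proofs of both bounds. The proofs use no duality, no random feature representation and no matrix concentration inequality. The main step is a leave-one-out recursion for the trace moments of a regularized inverse covariance operator. The constants are explicit, and the dimension-dependent factor in the original upper bound disappears.
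\end{abstract}

\section{Introduction}

A small mean squared error does not prevent a learned function from being badly wrong at some inputs. A guarantee for every input requires a bound in the $L^\infty$ norm. For targets in a reproducing kernel Hilbert space (RKHS), Chen, Long and Wu \cite{CLW} related such bounds to the decay of the kernel spectrum. Their main result has two parts: a minimax lower bound for general kernels, and an upper bound for kernel ridge regression (KRR) with a dot-product kernel
\begin{equation}\label{eq:dot}
k(x,x')=\kappa(x^\top x'),\qquad x,x'\in\Sph .
\end{equation}

Their proof represents the kernel by random features and uses the Hahn--Banach theorem to turn learning into an approximation problem for single neurons. That problem is handled with spherical harmonics, the width estimates of Wu and Long \cite{WL}, and a theorem of Bach \cite[Proposition 1]{Bach}. Bach's theorem rests on an operator Bernstein inequality, whose usual proof goes through Lieb's concavity theorem (see \cite[Section 2]{Tropp}). The noise is controlled by the Hanson--Wright inequality.

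\medskip\noindent{\bf Our contribution.}~
We prove both parts without any of these tools. We take for granted only the spectral theorem for compact operators, Mercer's expansion, and the inequalities of Cauchy--Schwarz, Jensen and Markov.
\begin{itemize}
\item For the upper bound, the difficult point is to pass from the empirical $L^2$ norm to the population $L^2$ norm, uniformly over the RKHS and with high probability. We do this by showing that one extra sample lowers the order of a trace moment by one and gains a factor $2/n$. The passage from $L^2$ to $L^\infty$ is then a single use of Cauchy--Schwarz.
\item For the lower bound, we write down the hard target. It is a kernel section $k(x_0,\cdot)$ with its $n$ leading eigencomponents removed.
\end{itemize}

\subsection{Related Work}

The longer paper \cite{CLW2} by the same authors develops the duality approach in general form, using the Fenchel--Rockafellar theorem, and obtains sharper rates under suitable conditions. Our subject is the two bounds of \cite{CLW}, and we do not reprove those sharper rates.

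The closest work in technique is that of Mourtada and Rosasco \cite{MR}. They combine exchangeability with a rank-one update to bound the expected trace of a regularized inverse covariance \cite[Lemma 2]{MR}, and they point out that such arguments generally give bounds in expectation rather than deviation bounds. Our recursion extends their argument from the first moment to higher moments, which does give a deviation bound. The resulting Proposition~\ref{prop:sample} is, up to constants, a known consequence of matrix concentration. Only its proof is new, to our knowledge. Exchangeability is used in a different way in \cite{MJCFT}, which derives general matrix concentration inequalities by Stein's method.

The other steps adapt familiar ideas. Bounding the sup norm through a weighted sum of squared eigenfunctions is standard \cite{FS,KPUU}, and it is combined with the addition formula on the sphere in \cite{ZLL}. The averaging argument in the lower bound goes back to Ismagilov \cite{Ism}; see also \cite{OP,KWW,WL}. Like \cite{CLW}, we use the basic inequality of least squares and Le Cam's two-point method \cite[Chapters 13 and 15]{Wai}. The auxiliary Gaussian variable in the noise estimate is a standard device, used for example in \cite{HKZ}. We prove each of these steps in the form needed.

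\section{Preliminaries}

\paragraph*{Notations.}
Let $k$ be a nonzero, continuous, positive semidefinite kernel on a compact set $\cX\subset\RR^d$. Its RKHS is $\cH$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. With $k_x=k(x,\cdot)$ we have $g(x)=\langle g,k_x\rangle$. The operator $g\mapsto\langle u,g\rangle u$ is written $u\otimes u$, and $\preceq$ is the semidefinite order. The set of probability measures on $\cX$ is $\cP(\cX)$, the $L^2(\gamma)$ norm is $\|\cdot\|_\gamma$, and $\tau$ is the uniform probability measure on $\Sph$. A random variable $\xi$ is $\varsigma$-subgaussian if $\EE\exp(\lambda\xi)\le\exp(\lambda^2\varsigma^2/2)$ for all real $\lambda$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\paragraph*{Mercer decomposition and covariance operators.}
For $\gamma\in\cP(\cX)$ put $\Sigma_\gamma=\int k_x\otimes k_x\dd\gamma(x)$, so that
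\[
\langle g,\Sigma_\gamma g\rangle=\|g\|_\gamma^2,\qquad \tr\Sigma_\gamma=\int k(x,x)\dd\gamma(x).
\]
If $J:\cH\to L^2(\gamma)$ is the natural map, then $\Sigma_\gamma=J^*J$, while $JJ^*$ is the integral operator of $k$. The two operators therefore have the same nonzero eigenvalues $\mu_1^\gamma\ge\mu_2^\gamma\ge\cdots$. We count these with multiplicity and pad the list with zeros if it is finite.

Suppose $\gamma$ has full support, and let $e_j$ be the continuous $L^2(\gamma)$-orthonormal eigenfunctions with $\mu_j^\gamma>0$. By Mercer's theorem, every $g\in\cH$ has a pointwise convergent expansion
\begin{equation}\label{eq:mercer}
g=\sum_j c_je_j,\qquad \|g\|_\gamma^2=\sum_j c_j^2,\qquad \|g\|^2=\sum_j c_j^2/\mu_j^\gamma .
\end{equation}

\section{Main Results}

We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$, where $\|f\|\le1$. The inputs $x_i$ are i.i.d.\ with law $\rho\in\cP(\cX)$. The noise variables $\xi_i$ are i.i.d.\ and independent of the inputs. Both bounds are expressed through
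\[
\Lambda_\gamma(m)=\Big(\sum_{j>m}\mu_j^\gamma\Big)^{1/2}.
\]

\subsection{Upper Bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k$ have the form \eqref{eq:dot}, let $\rho=\tau$, and let the noise be $\varsigma$-subgaussian with $\varsigma\ge0$. For $\delta\in(0,1)$ with $n/\delta\ge2$, put
\[
\epsilon=\Big(\frac{\varsigma^2\kappa(1)(1+\log(1/\delta))}{n}\Big)^{1/4},
\qquad
\eta=\Big(\frac{\kappa(1)\log(n/\delta)}{n}\Big)^{1/2}.
\]
With probability at least $1-\delta$, every minimizer $\hat f_n$ of $\sum_{i=1}^n(h(x_i)-y_i)^2$ over $\|h\|\le1$ satisfies
\begin{equation}\label{eq:upper}
\|\hat f_n-f\|_\infty\le 10\inf_{m\ge1}\Big[\Lambda_\tau(m)+\sqrt m\,(\epsilon+\eta)\Big].
\end{equation}
\end{theorem}

\paragraph*{Comparison with \cite{CLW}.}
The bound in \cite[Section 3.1]{CLW}, where $\eta$ is called $e(n,\delta)$, is
\begin{equation}\label{eq:original}
\|\hat f_n-f\|_\infty\lesssim\inf_{m\ge1}\Big[\sqrt{q(d,L)L(m)}+\sqrt m\,(\epsilon+\eta)\Big],
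\qquad q(d,L)=\sup_{l\ge1}\frac{L(l)}{L((d+1)l)}.
\end{equation}
Here $L$ is any positive decreasing majorant of the tail sum $\Lambda_\tau^2$. Since $q(d,L)\ge1$, the bound \eqref{eq:upper} implies \eqref{eq:original} for every such $L$.

\begin{remark}
Two conventions deserve comment. Neither plays a role in the proofs.

(i) In \cite{CLW} the symbol $\Lambda$ denotes both the tail sum and its square root. We have followed the meaning used in their proof of \eqref{eq:original}. Under the other reading the hypothesis is $\Lambda_\tau\le L$. Since $\Lambda_\tau^2\le\kappa(1)$, the bound \eqref{eq:upper} then gives \eqref{eq:original} with a factor $\kappa(1)^{1/4}$ on the first term, and so gives it as written when $\kappa(1)\le1$. Under that reading some normalization is necessary. On the circle, take $\kappa(\cos\theta)=n^2\sum_{l\ge0}(1+l)^{-5/4}\cos l\theta$, Gaussian noise with $\varsigma=n$, $\delta=1/8$ and $L=\Lambda_\tau$. The right side of \eqref{eq:original} is $O(n^{3/4})$, as $m=1$ shows, but Theorem~\ref{thm:lower} forces an error $\gtrsim n^{7/8}$ with probability at least $1/7$.

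(ii) The condition $n/\delta\ge2$ excludes only $n=1$ with $\delta>1/2$, and it is implicit in \eqref{eq:original}. Indeed, take $n=1$, $k(x,x')=x^\top x'$ on the circle, $f=0$, $\varsigma=0$ and $L(m)=1/m$. A unit linear function vanishing at $x_1$ is a minimizer with error $1$, while the right side of \eqref{eq:original} tends to $0$ as $\delta\to1$.
\end{remark}

\paragraph*{Example.}
Suppose $\mu_j^\tau\le Aj^{-1-2\beta}$ with $\beta>0$. Taking $m=\lceil n^{1/(4\beta+2)}\rceil$ in \eqref{eq:upper} gives
\[
\|\hat f_n-f\|_\infty\le C(A,\beta,\varsigma,\delta)\,n^{-\frac{\beta}{2(2\beta+1)}}.
\]
This is the rate of \cite{CLW} without the factor $d^{\beta/(2\beta+1)}$.

\subsection{Lower Bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k$ and $\rho$ be arbitrary, and let $\xi_i\sim\cN(0,\varsigma^2)$ with $\varsigma>0$. Put $s=\int k(x,x)\dd\rho(x)$ and $a=\min(1,\varsigma/\sqrt s)$, with $a=1$ if $s=0$. For every $\pi\in\cP(\cX)$ and every estimator $\hat f_n$, there is a target with $\|f\|\le1$ such that $\|\hat f_n-f\|_\infty\ge a\Lambda_\pi(n)$ with probability at least $1/7$. In particular,
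\begin{equation}\label{eq:lower}
\inf_{\hat f_n}\sup_{\|f\|\le1}\EE\|\hat f_n-f\|_\infty\ \ge\ \frac17\min\Big(1,\frac{\varsigma}{\sqrt s}\Big)\sup_{\pi\in\cP(\cX)}\Lambda_\pi(n).
\end{equation}
\end{theorem}

Inequality \eqref{eq:lower} is the bound of \cite[Section 3.2]{CLW} with an explicit constant.

\section{Proof of the Main Results}

We deduce the theorems from four propositions, which are proved in full in Appendices~\ref{app:train}--\ref{app:hard}. Write $\|g\|_n^2=\frac1n\sum_{i=1}^n g(x_i)^2$. For the upper bound, we estimate $\hat f_n-f$ first in $\|\cdot\|_n$, then in $\|\cdot\|_\rho$, and finally in $\|\cdot\|_\infty$.

\paragraph*{Relating the empirical error to the noise.}

\begin{proposition}\label{prop:train}
In the setting of Theorem~\ref{thm:upper}, with probability at least $1-3\delta/4$, every minimizer satisfies $\|\hat f_n-f\|_n^2\le8\epsilon^2$.
\end{proposition}

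\paragraph*{Relating the $L^2$ norm to the empirical norm.}
This is the main step. It takes the place of random feature approximation and the operator Bernstein inequality.

\begin{proposition}\label{prop:sample}
Suppose $k(x,x)\le R$ for all $x$. Let $\rho$ be arbitrary and let $p\ge1$ be an integer. With probability at least $1-n3^{-p}/4$,
\[
\|g\|_\rho^2\le6\|g\|_n^2+\frac{12pR}{n}\|g\|^2\qquad\text{for all }g\in\cH .
\]
\end{proposition}

\paragraph*{Relating the $L^\infty$ norm to the $L^2$ norm.}
The factor $q(d,L)$ in \eqref{eq:original} comes from rounding $m$ to the end of a block of spherical harmonics. We cap the eigenvalues at a level $t$ instead, so no rounding is needed.

\begin{proposition}\label{prop:sup}
Let $k$ have the form \eqref{eq:dot}. For all $g\in\cH$, $t>0$ and integers $m\ge1$,
\[
\|g\|_\infty^2\le\big(\|g\|^2+\|g\|_\tau^2/t\big)\big(\Lambda_\tau(m)^2+mt\big).
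\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g=\hat f_n-f$, so that $\|g\|\le2$. Take $R=\kappa(1)$, $t=\epsilon^2+\eta^2$ and $p=\lceil\log(n/\delta)\rceil$. Then $n3^{-p}\le\delta$, and $p\le2\log(n/\delta)$ because $n/\delta\ge2$. By Propositions~\ref{prop:train} and~\ref{prop:sample}, with probability at least $1-\delta$,
\[
\|g\|_\tau^2\le48\epsilon^2+96\eta^2\le96\,t .
\]
On this event Proposition~\ref{prop:sup} gives $\|g\|_\infty^2\le100\,(\Lambda_\tau(m)^2+mt)$ for every $m$, which implies \eqref{eq:upper}.
\end{proof}

\paragraph*{Relating the minimax error to the spectral decay.}
For the lower bound we need a function that is large at one point but hard to detect from the data.

\begin{proposition}\label{prop:hard}
In the setting of Theorem~\ref{thm:lower}, for every $\pi\in\cP(\cX)$ there are $h\in\cH$ and $x_0\in\cX$ with
\[
\|h\|\le1,\qquad n\|h\|_\rho^2\le\varsigma^2,\qquad h(x_0)\ge a\Lambda_\pi(n).
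\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\PP_\pm$ be the law of the data under the target $\pm h$, and let $\Phi$ be the standard normal distribution function. Given the inputs, the label vector has law $\cN(\pm b,\varsigma^2I)$, where $b=(h(x_i))_{i\le n}$ has Euclidean length $\sqrt n\|h\|_n$. The minimum of these two densities integrates to $2\Phi(-r)$, where $r=\sqrt n\|h\|_n/\varsigma$. Now $\EE r\le(\EE r^2)^{1/2}\le1$, and $r\mapsto\Phi(-r)$ is convex and decreasing on $[0,\infty)$. Hence
\[
\PP_+\big(\hat f_n(x_0)\le0\big)+\PP_-\big(\hat f_n(x_0)>0\big)\ \ge\ 2\,\EE\Phi(-r)\ \ge\ 2\Phi(-1)\ >\ \tfrac27 .
\]
So for one of the two targets, the error at $x_0$ is at least $h(x_0)$ with probability at least $1/7$.
\end{proof}

\section{Conclusion}

Both $L^\infty$ learning bounds of \cite{CLW} can be proved directly in the RKHS. The upper bound follows from a leave-one-out moment recursion and a weighted Cauchy--Schwarz inequality, and the lower bound from one projected kernel section. Rotational symmetry is needed only to know that the squared eigenfunctions in each eigenspace have a constant sum. The same upper bound therefore holds for a continuous invariant kernel on any homogeneous space of a compact group, with inputs drawn from the invariant measure.

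\appendix

\section{Proof of Proposition~\ref{prop:train}}\label{app:train}

Let $g=\hat f_n-f$, $K=(k(x_i,x_j))_{i,j\le n}$ and $\xi=(\xi_i)_{i\le n}$. Since $f$ is feasible, $\sum_i(g(x_i)-\xi_i)^2\le\sum_i\xi_i^2$. Together with $\|g\|\le2$, this gives
\begin{equation}\label{eq:basic}
n\|g\|_n^2\le2\Big\langle g,\sum_i\xi_ik_{x_i}\Big\rangle\le4\sqrt{\xi^\top K\xi}.
\end{equation}
If $\varsigma=0$ we are done. Otherwise, condition on the inputs and diagonalize $K$, whose trace is $n\kappa(1)$. We get $\xi^\top K\xi=n\kappa(1)\varsigma^2\sum_j\theta_jZ_j^2$, where the weights $\theta_j\ge0$ sum to $1$. Each $Z_j$ is the component of $\xi/\varsigma$ along a unit vector, so it is $1$-subgaussian. With an independent $G\sim\cN(0,1)$,
\[
\EE\exp(Z_j^2/4)=\EE\exp(GZ_j/\sqrt2)\le\EE\exp(G^2/4)=\sqrt2 .
\]
By convexity, $\EE\exp(\frac14\sum_j\theta_jZ_j^2)\le\sqrt2$. Markov's inequality gives $\sum_j\theta_jZ_j^2\le4(1+\log(1/\delta))$ outside an event of probability at most $\sqrt2\exp(-1)\,\delta<3\delta/4$. Substituting into \eqref{eq:basic} gives $\|g\|_n^2\le8\epsilon^2$. \qed

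\section{Proof of Proposition~\ref{prop:sample}}\label{app:sample}

The following lemma measures the effect of removing one sample.

\begin{lemma}\label{lem:rankone}
Let $T\succeq0$ be a compact operator, let $\|u\|<1$, and put $D=(I-u\otimes u)^{-1}$. For every integer $j\ge1$,
\[
\langle u,D(TD)^ju\rangle\le(1-\|u\|^2)^{-(j+1)}\langle u,T^ju\rangle .
\]
\end{lemma}

\begin{proof}
Assume $u\ne0$ and put $v=u/\|u\|$. Then $D=I+c\,v\otimes v$, where $c>0$ and $1+c=(1-\|u\|^2)^{-1}$. Expand the $j+1$ factors $D$ in $\langle v,D(TD)^jv\rangle$. A term in which $c\,v\otimes v$ is chosen $r$ times equals
\[
c^r\,\langle v,T^{l_0}v\rangle\cdots\langle v,T^{l_r}v\rangle,\qquad l_0,\dots,l_r\ge0,\quad l_0+\dots+l_r=j .
\]
Jensen's inequality in an eigenbasis of $T$ gives $0\le\langle v,T^lv\rangle\le\langle v,T^jv\rangle^{l/j}$ for $1\le l\le j$, so this term is at most $c^r\langle v,T^jv\rangle$. The sum of all terms is thus at most $(1+c)^{j+1}\langle v,T^jv\rangle$. Multiply by $\|u\|^2$.
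\end{proof}

\paragraph*{Proof of the proposition.}
Extend the inputs to an infinite i.i.d.\ sequence. Put $z_i=k_{x_i}/\sqrt R$ and $\Sigma=\EE[z_1\otimes z_1]=\Sigma_\rho/R$, so that $\|z_i\|\le1$ and $\tr\Sigma\le1$. Define
\[
M_N=2pI+\sum_{i=1}^Nz_i\otimes z_i,\qquad T_N=M_N^{-1/2}\,\Sigma\,M_N^{-1/2}.
\]
Since $M_N\succeq2pI$, we always have $\tr T_N\le1/2$. We claim that
\begin{equation}\label{eq:recursion}
\EE\tr T_{N-1}^{\,j+1}\le\frac2N\,\EE\tr T_N^{\,j}\qquad(N\ge1,\ 1\le j<p).
\end{equation}

Fix $N$, and put $u_i=M_N^{-1/2}z_i$ and $D=(I-u_N\otimes u_N)^{-1}$. The definition of $M_N$ gives
\[
\|u_i\|^2\le\frac1{2p},\qquad \sum_{i=1}^Nu_i\otimes u_i\preceq I,\qquad M_{N-1}^{-1}=M_N^{-1/2}DM_N^{-1/2}.
\]
Moreover, $(1-\frac1{2p})^{j+1}\ge1-\frac{j+1}{2p}\ge\frac12$. Therefore
\begin{align*}
\EE\tr T_{N-1}^{\,j+1}
&=\EE\tr\big[(\Sigma M_{N-1}^{-1})^{j+1}\big]\\
&=\EE\big\langle z_N,M_{N-1}^{-1}(\Sigma M_{N-1}^{-1})^jz_N\big\rangle
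&&\text{($z_N$ is independent of $M_{N-1}$)}\\
&=\EE\big\langle u_N,D(T_ND)^ju_N\big\rangle\\
&\le2\,\EE\langle u_N,T_N^{\,j}u_N\rangle
&&\text{(Lemma~\ref{lem:rankone})}\\
&=\frac2N\,\EE\sum_{i=1}^N\langle u_i,T_N^{\,j}u_i\rangle
&&\text{($M_N$ is symmetric in $z_1,\dots,z_N$)}\\
&\le\frac2N\,\EE\tr T_N^{\,j}
&&\text{($\textstyle\sum_iu_i\otimes u_i\preceq I$)}.
\end{align*}
This proves \eqref{eq:recursion}. Applying it $p-1$ times, with $N=n+1,\dots,n+p-1$, gives
\[
\EE\tr T_n^{\,p}\le(2/n)^{p-1}\,\EE\tr T_{n+p-1}\le\tfrac12(2/n)^{p-1}.
\]
By Markov's inequality,
\[
\PP\big(\|T_n\|_{\mathrm{op}}>6/n\big)\le(n/6)^p\,\EE\tr T_n^{\,p}\le n3^{-p}/4 .
\]
Outside this event we have $\Sigma\preceq(6/n)M_n$. Evaluating both quadratic forms at $g$ and multiplying by $R$ proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:sup}}\label{app:sup}

Write $\mu_j=\mu_j^\tau$. The eigenspace of any eigenvalue $\mu>0$ is finite-dimensional, and it is invariant under orthogonal maps of $\RR^d$ because $k$ and $\tau$ are. The sum $\sum_{j:\mu_j=\mu}e_j(x)^2$ does not depend on the orthonormal basis chosen for this eigenspace. It is therefore invariant too, hence constant on the sphere. Integration shows that the constant is the multiplicity of $\mu$.

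Put $w_j=\min(\mu_j,t)$. These weights are constant on each eigenspace, so for every $x$,
\[
\sum_jw_je_j(x)^2=\sum_jw_j\le mt+\Lambda_\tau(m)^2 .
\]
Expand $g$ as in \eqref{eq:mercer}. By Cauchy--Schwarz and $1/w_j\le1/\mu_j+1/t$,
\[
g(x)^2\le\Big(\sum_j\frac{c_j^2}{w_j}\Big)\Big(\sum_jw_je_j(x)^2\Big)\le\big(\|g\|^2+\|g\|_\tau^2/t\big)\big(\Lambda_\tau(m)^2+mt\big).
\]
Take the supremum over $x$. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

If $\Lambda_\pi(n)=0$, take $h=0$. Otherwise $\dim\cH>n$. Let $P$ be the orthogonal projection of $\cH$ onto the orthogonal complement of $n$ leading orthonormal eigenvectors of $\Sigma_\rho$. Every $h$ in the range of $P$ satisfies
\begin{equation}\label{eq:small}
\|h\|_\rho^2\le\mu_{n+1}^\rho\|h\|^2\le\frac sn\|h\|^2 .
\end{equation}
Let $(\psi_j)$ be an orthonormal system in $\cH$ with $\Sigma_\pi=\sum_j\mu_j^\pi\,\psi_j\otimes\psi_j$. The numbers $\alpha_j=\|(I-P)\psi_j\|^2$ lie in $[0,1]$, and their sum is at most $\tr(I-P)=n$. Since the $\mu_j^\pi$ decrease, $\sum_j\mu_j^\pi\alpha_j\le\sum_{j\le n}\mu_j^\pi$. Thus
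\[
\int\|Pk_x\|^2\dd\pi(x)=\tr(P\Sigma_\pi)=\sum_j\mu_j^\pi(1-\alpha_j)\ge\Lambda_\pi(n)^2 .
\]
Choose $x_0$ with $\|Pk_{x_0}\|\ge\Lambda_\pi(n)$, and set $h=a\,Pk_{x_0}/\|Pk_{x_0}\|$. Then $\|h\|=a\le1$ and $h(x_0)=a\|Pk_{x_0}\|\ge a\Lambda_\pi(n)$. Finally, \eqref{eq:small} gives $n\|h\|_\rho^2\le a^2s\le\varsigma^2$. \qed

\end{document}
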